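\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Property}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\C{{\bf C}}
\def\G{{\bf G}}
\def\H{{\bf H}}
\def\I{{\bf I}}
\def\O{{\bf O}}
\def\U{{\bf U}}
\def\W{{\bf W}}
\def\X{{\bf X}}
\def\Z{{\bf Z}}
\def\cP{\mathcal{P}}
\def\TV{{\rm TV}}
\def\elsa{{\rm ELSA}}

\title{How many examples is a bias matrix worth?\\
Linear sketches and the in-context learning power\\ of extended linear self-attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Extended linear self-attention adds position-dependent bias matrices to
queries, keys and values, with the aim of in-context learning in general
tasks. We determine what the biases add. Consider a network of any depth
with $K$ heads of dimension $n$, and any family of tasks whose examples
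are sub-Gaussian and share a Gaussian component. We prove that the
prediction of the network can be reproduced, up to a small error in
total variation, from the sample mean and covariance of the context and
$O(Kn\log(Kn))$ of the examples, however long the context is. Without
biases, $O(n\log n)$ examples suffice for every depth and every
positional encoding. Conversely, $K$ heads can evaluate nonlinear
statistics on nearly $Kn$ examples. For regression of $\beta$-smooth
functions of $d$ variables from $m$ examples, the optimal risk of such
networks is $\min\{m,Kn\}^{-2\beta/(2\beta+d)}$ up to a logarithmic
factor, once $K$ is at least of order $\log n$. The main step is a
theorem on linear sketches. Any $s$ linear combinations of an i.i.d.\
sample can be simulated, jointly with its Gram matrix, from the first
two sample moments and $O(s\log s)$ sample points. The order $s\log s$
is optimal.
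\end{abstract}

\section{Introduction}

In in-context learning, a fixed network receives examples of an unknown
task together with a query, and predicts the label of the query. Most of
its theory concerns linear regression. \cite{Garg} has observed that
trained transformers compete with least squares, and
\cite{Oswald,Akyurek,Bai} have constructed attention layers that run
gradient descent and other solvers. Linear self-attention (LSA) is the
usual model in this line of work.

\cite{Hagiwara} has asked whether naive self-attention suits tasks in
general, and what would help if it does not. It has proposed extended
linear self-attention (ELSA), in which an arbitrary matrix is added to
each of the query, key and value matrices. ELSA can produce constants,
skip connections and products of two matrices, and it needs less design
of the input form than LSA does. The application given in
\cite{Hagiwara} is ridge regression, which LSA can also solve. It has
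remained open how much more can be \emph{learned} with the biases.

Several limits are known in the absence of biases. \cite{Vladymyrov} has
shown that every layer of a linear transformer maintains a linear model.
\cite{Sun} has shown that LSA does not improve on linear predictors in
nonlinear tasks, and \cite{Letey} has shown that linear attention
extracts only the linear Hermite component of a nonlinear teacher. The
maps that deep LSA represents are studied in \cite{Lie}. By contrast,
linear attention placed after a nonlinear feature map attains minimax
rates in nonparametric regression \cite{Kim}. The limits of LSA reflect
its symmetry under rotations that mix the tokens. Biases and positional
encodings break this symmetry, and with enough of them a network can
compute nonlinear functions of individual examples.

In this paper, we give a limit that holds for all depths, weights,
biases, positional encodings and context lengths. In statistical terms,
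a network with $K$ heads of dimension $n$ sees \emph{the first two
moments of the context and about $Kn$ examples, and nothing else}
(Theorem \ref{thm:network}). The statement is a simulation in the sense
of \cite{LeCam}, so it applies to every bounded loss and every prior on
the tasks at once. We also construct networks that make use of nearly
$Kn$ examples, and obtain the optimal risk in nonparametric regression
up to a logarithm (Theorem \ref{thm:rate}). Thus each head with biases
is worth about $n$ examples. A positional encoding is worth at most
about $n$ examples in total, whatever the depth.

A symmetry argument reduces the question to one about linear sketches.
Let the rows of $\Z$ be i.i.d.\ and let $\A$ be a fixed matrix with $s$
rows. What does $(\A\Z,\Z^\top\Z)$ reveal about their distribution?
Counting does not settle this, because the entries are real numbers of
unlimited precision. A Gaussian approximation does not settle it either,
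because $s$ is large and the rows of $\A$ may be sparse, dense or spread
over many scales. The closest results that we know are the entropy and
Fisher information inequalities of \cite{ZamirFeder,Zamir}. They bound
the divergence of $\A\Z$ from a Gaussian and its information about a
location parameter. We prove that, over a nonparametric class, the whole
experiment can be simulated from two sample moments and $O(s\log s)$
rows, and that this order is optimal (Theorem \ref{thm:sketch}). The
related problem of simulating a larger sample from a smaller one is
studied in \cite{Axelrod}.

The proof uses several known ideas. These are splitting off a smooth
component of a distribution, as in \cite{Bally}; Hermite expansions of
distributions with matching moments, as in \cite{DKS}; the row
reweighting of \cite{Cohen}; and resampling given a sufficient
statistic, see e.g.\ \cite{Barber}.

Section 2 defines the networks and states the simulation theorems.
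Section 3 proves the upper bound for sketches. Section 4 treats
nonparametric regression, and Section 5 concludes. The appendix shows
that the logarithm in $s\log s$ is necessary.

\section{Extended linear self-attention and linear sketches}

\subsection{Some notations}

We write $\A[i,l]$ for an entry of a matrix, $\I$ and $\O$ for identity
and zero matrices, and ${\bf 1}$ for a vector of ones. The symbol
$|\cdot|$ denotes the Euclidean norm of a vector, the size of a set, or
the variation of a signed measure. We write $\gamma$ for the standard
Gaussian measure on $\R^p$. The total variation distance $\TV(X,Y)$
between the laws of two random vectors is half the supremum of
$|\E F(X)-\E F(Y)|$ over continuous $F$ with $|F|\le1$.

A \emph{task} is a probability measure $P$ on $\R^p$. A \emph{context}
is an $m\times p$ matrix $\Z$ whose rows $z_1,\ldots,z_m$, the examples,
are drawn independently from $P$. We write $\Z_J$ for the rows in a set
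$J$. For an $s\times m$ matrix $\A$, we define
\begin{align}
T(\Z):=({\bf 1}^\top\Z,\ \Z^\top\Z),\qquad
S_\A(\Z):=(\A\Z,\ \Z^\top\Z).
\end{align}
Knowing $T(\Z)$ is the same as knowing the sample mean and covariance.

\subsection{Networks}

For a matrix $\H$ with $n$ columns, an ELSA head \cite{Hagiwara} is
\begin{align}
\label{eq:elsa}
\elsa(\H)=(\H\W_3+\B_3)(\H\W_1+\B_1)^\top(\H\W_2+\B_2),
\end{align}
where the $\W_l$ are $n\times n$ and the $\B_l$ have the size of $\H$.
It is an LSA head if all three biases vanish. For a context $\Z$ and a
query vector $u$, the prompt is
\begin{align}
\label{eq:prompt}
\H_0=\begin{bmatrix}\Z\\ u^\top\\ \O\end{bmatrix}\W_0+\C.
\end{align}
Here $\W_0$ is any $p\times n$ embedding, the zero block gives any
number of extra tokens, and $\C$ is any constant matrix, such as a
positional encoding. The output $\H_t$ of layer $t$ is a sum of heads
applied to $\H_{t-1}$ and of skip connections from any earlier layers.
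The prediction is a measurable function of the query row of the last
layer. All parameters are arbitrary real numbers and may depend on $m$.

Let $K$ be the total number of heads that have a nonzero bias. The
number of LSA heads is not restricted. Take the columns of $\C$ and of
all bias matrices, restrict them to the first $m$ coordinates, and add
the vector ${\bf 1}$. Let the rows of $\A$ be a basis of their span.
The number $s$ of rows satisfies
\begin{align}
\label{eq:rank}
s\le\min\{m,\ (3K+1)n+1\}.
\end{align}

\begin{lemma}
\label{lemma:inv}
The prediction is a measurable function of $S_\A(\Z)$ and $u$.
\end{lemma}
\begin{proof}
Suppose that $S_\A(\Z)=S_\A(\Z')$. Then $[\A^\top~\Z]$ and
$[\A^\top~\Z']$ have the same Gram matrix, so there is an orthogonal
$\U$ with $\U\A^\top=\A^\top$ and $\U\Z=\Z'$. Extend $\U$ by the
identity on the remaining tokens. It then fixes $\C$ and every bias
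matrix. The prompt for $\Z'$ is $\U\H_0$, and (\ref{eq:elsa}) gives
$\elsa(\U\H)=\U\,\elsa(\H)$ for every head. Hence every layer is
multiplied by $\U$, which leaves the query row unchanged. Finally,
$S_\A$ is a proper continuous map, so the query row is a continuous
function of $(S_\A(\Z),u)$.
\end{proof}

\subsection{Simulation theorems}

For $0<\alpha<1$ and $\omega\ge1$, let $\cP(\alpha,\omega)$ be the class
of all tasks on $\R^p$ with
\begin{align}
P\ge\alpha\gamma,\qquad \int e^{|z|^2/\omega}\,dP(z)\le2.
\end{align}
Apart from its tails, the remainder $P-\alpha\gamma$ is arbitrary and
may be singular. When ${\bf 1}$ is in the row space of $\A$, an affine
change of variables lets us replace $\gamma$ by any fixed nondegenerate
Gaussian. For example, one such class contains all regression tasks with
standard Gaussian inputs, standard Gaussian label noise and a measurable
regression function bounded by $1$; see Section \ref{sec:rate}.

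The letter $\Lambda$ denotes a positive factor that is bounded by a
fixed polynomial in $p$, $1/\alpha$ and $\omega$. It may change from
line to line. It never depends on $m$, $s$, $\A$, $\varepsilon$ or the
task.

\begin{theorem}
\label{thm:sketch}
{\rm (a)} Let $\A$ be any $s\times m$ matrix and let $0<\varepsilon<1$.
There are a set $J\subset\{1,\ldots,m\}$ with
\begin{align}
|J|\le\Lambda\, s\,(\log s+\varepsilon^{-2})
\end{align}
and a randomized map $(\Z_J,T(\Z))\mapsto\Z'\in\R^{m\times p}$, both
independent of the task, such that
$\TV(S_\A(\Z),S_\A(\Z'))\le\varepsilon$ for every
$P\in\cP(\alpha,\omega)$.

{\rm (b)} Let $p=1$. For every large $s$ there is a matrix $\A$ with $s$
rows that has the following property. If $|J|\le(s\log_2s)/20$, then for
every randomized map $(\Z_J,T(\Z))\mapsto v\in\R^s$ there is a task in
$\cP(1/2,4)$ with $\TV(\A\Z,v)\ge1-o(1)$, where $o(1)\to0$ as
$s\to\infty$.
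\end{theorem}

\begin{theorem}
\label{thm:network}
Consider any network of dimension $n$ in which $K$ heads have biases,
and put $s_0=(3K+1)n+1$. For every $0<\varepsilon<1$ there is a
randomized learner that sees only the query, the sample mean and
covariance of the context, and
\begin{align}
N\le\Lambda\, s_0\,(\log s_0+\varepsilon^{-2})
\end{align}
examples, and whose prediction is within $\varepsilon$ of that of the
network in total variation, for every query and every task in
$\cP(\alpha,\omega)$.
\end{theorem}
\begin{proof}
The learner generates $\Z'$ by Theorem \ref{thm:sketch}(a) and runs the
network on it. The claim follows from Property \ref{lemma:inv} and
(\ref{eq:rank}).
\end{proof}

\section{Simulation of a sketch by examples}

The simulator keeps the rows on which the sketch depends most, and
redraws the others from an estimate of the task. No estimate is
uniformly close to the task in total variation over our class. We show
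that closeness in a much weaker norm is enough, and that this norm can
be estimated at the parametric rate.

\subsection{A weak norm}

Let $h_\mu$, $\mu\in\mathbb{N}^p$, be the orthonormal Hermite
polynomials for $\gamma$. For a signed measure $\Delta$, let $\Delta_j$
be the vector of the integrals $\int h_\mu\,d\Delta$ over the $h_\mu$ of
degree $j$. If $\Delta$ is the difference of two tasks with the same
mean and covariance, then $\Delta_0$, $\Delta_1$ and $\Delta_2$ vanish.
We define
\begin{align}
\Phi_\Delta(x):=\sum_{j\ge0}x^j|\Delta_j|^2,\qquad
\|\Delta\|_\rho:=\Phi_\Delta(\rho)^{1/2}\quad(0<\rho<1).
\end{align}
If $\Delta=h\gamma$ with $h\in L^2(\gamma)$, and $g,g'$ are jointly
Gaussian standard vectors with cross-covariance $x\I$, then
$\E h(g)h(g')=\Phi_\Delta(x)$. For $|x|<1$, Mehler's formula states that
\begin{align}
\label{eq:mehler}
M_x(z,z')&:=\sum_\mu x^{\deg h_\mu}h_\mu(z)h_\mu(z')\notag\\
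&\phantom{:}=(1-x^2)^{-p/2}
\exp\left(\frac{|z|^2}{2}-\frac{|z-xz'|^2}{2(1-x^2)}\right).
\end{align}
For $\rho\le1/(2p)$, it gives
$\|\delta_z\|_\rho^2=M_\rho(z,z)\le2e^{\rho|z|^2}$ for the point mass
$\delta_z$. By Minkowski's inequality,
\begin{align}
\label{eq:mink}
\|\Delta\|_\rho\le\sqrt2\int e^{\rho|z|^2/2}\,d|\Delta|(z).
\end{align}

\subsection{Perturbation of Gaussian rows}

Let $\Pi$ be an orthogonal projection on $\R^k$ of rank at most $s$,
where $s\ge1$. Let $\U$ be uniformly distributed on the group of
orthogonal matrices with $\U\Pi=\Pi$. Put $q=k-{\rm rank}\,\Pi$ and
$c_i=(1-\Pi[i,i])^{1/2}$. If $q\ge1$, splitting the coordinate vectors
along the range and the kernel of $\Pi$ shows that each entry has the
representation
\begin{align}
\label{eq:entry}
\U[i,l]=\Pi[i,l]+c_ic_l\,\xi,
\end{align}
where $\xi$ is distributed as a coordinate of a uniform unit vector in
$\R^q$.

Let $F:\R^{k\times p}\to[-1,1]$ be continuous and invariant under left
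multiplication by this group, and let $L\subset\{1,\ldots,k\}$. We
define
\begin{align}
\label{eq:D}
D(\Delta):=\sum_{i\in L}\int F\,
d\left(\gamma^{\otimes(i-1)}\otimes\Delta\otimes\gamma^{\otimes(k-i)}\right).
\end{align}
This is the first-order effect on $\E F$ of perturbing the law of all
rows in $L$ by $\Delta$.

\begin{lemma}
\label{lemma:gauss}
If $\Delta=h\gamma$ with $h\in L^2(\gamma)$, then
\begin{align}
\label{eq:gauss}
D(\Delta)^2\le\sum_{i,l\in L}\E\,\Phi_\Delta(\U[i,l]).
\end{align}
Moreover, $\sum_{i,l\in L}\E\,\U[i,l]^j\le104s$ for $j=3$ and $j=4$.
\end{lemma}
\begin{proof}
Let $\G$ have independent standard Gaussian rows $g_i$. Put
$Y(\G)=\sum_{i\in L}h(g_i)$ and $\overline Y(\G)=\E_\U Y(\U\G)$.
Averaging over the group is an orthogonal projection in $L^2$ that fixes
$F$. Hence $D(\Delta)=\E FY=\E F\overline Y$, and
\begin{align}
D(\Delta)^2\le\E\overline Y^2=\E\,Y(\U\G)Y(\G).
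\end{align}
Given $\U$, row $i$ of $\U\G$ and row $l$ of $\G$ have cross-covariance
$\U[i,l]\I$. This proves (\ref{eq:gauss}).

If $k\le2s$, both moment sums are at most $\sum_{i,l}\U[i,l]^2=k\le2s$.
Otherwise $q\ge k/2$. We use (\ref{eq:entry}), the symmetry of $\xi$,
and the relations $\E\xi^2=1/q$, $\E\xi^4\le3/q^2$ and
$\sum_{i,l}\Pi[i,l]^2\le s$. The third moments sum to
\begin{align}
\sum_{i,l\in L}\Pi[i,l]^3+\frac3q\sum_{i,l\in L}\Pi[i,l]c_i^2c_l^2
\le s+\frac{3k}{q}\le s+6,
\end{align}
because the second sum is the quadratic form of $\Pi$ at a vector of
squared length at most $k$. The fourth moments sum to at most
$8(s+3k^2/q^2)\le8s+96$.
\end{proof}

\subsection{Tasks with a square-integrable difference}

The next bound is free of both $m$ and $p$. Its proof shows how Property
\ref{lemma:gauss} applies to tasks that are not Gaussian.

\begin{lemma}
\label{lemma:two}
Let $P,P'\ge\alpha\gamma$ have the same mean and covariance, and let
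$P'-P=h\gamma$ with $h\in L^2(\gamma)$. If $\Z$ and $\Z'$ are contexts
from $P$ and $P'$, then for every $s\times m$ matrix $\A$,
\begin{align}
\TV(S_\A(\Z),S_\A(\Z'))\le6\alpha^{-1}\sqrt s\,\|h\|_{L^2(\gamma)}.
\end{align}
\end{lemma}
\begin{proof}
Put $\Delta=P'-P$ and $P_t=P+t\Delta$ for $0\le t\le1$. Let $F$ be a
continuous function of $S_\A$ with $|F|\le1$, and put
$\psi(t)=\int F\,dP_t^{\otimes m}$. Then $\psi'(t)$ is the sum over $i$
of the integral of $F$ with $\Delta$ in row $i$ and $P_t$ in all other
rows.

Generate a context from $P_t$ as follows. Put each index in a set $I$
independently with probability $\alpha$. Draw the rows in $I$ from
$\gamma$ and the others from $(P_t-\alpha\gamma)/(1-\alpha)$. The event
$i\in I$ is independent of the other rows, so we may insert the factor
$1_{\{i\in I\}}/\alpha$ in the $i$-th term of $\psi'(t)$. This gives
\begin{align}
\label{eq:split}
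\psi'(t)=\alpha^{-1}\E\,D(\Delta).
\end{align}
Here the expectation is over $I$ and the rows outside $I$, and $D$ is
(\ref{eq:D}) for $F$ as a function of the rows in $I$, with $L=I$. That
function has the required invariance when $\Pi$ is the projection onto
the row space of the submatrix of $\A$ with columns in $I$.

For $|x|\le1$ we have
$\Phi_\Delta(x)\le x^3|\Delta_3|^2+x^4\sum_{j\ge4}|\Delta_j|^2$.
Property \ref{lemma:gauss} therefore gives
$D(\Delta)^2\le104s\|h\|_{L^2(\gamma)}^2$. We integrate
(\ref{eq:split}) over $t$ and use $\sqrt{104}/2<6$.
\end{proof}

\subsection{Tasks that are close in the weak norm}

We use the following two results.
\begin{itemize}
\item \emph{Row reweighting} \cite{Cohen}. For
$a_1,\ldots,a_m\in\R^s$ and $\theta>0$, there are weights $w_i\in[0,1]$,
at most $s/\theta$ of them different from $1$, such that
$w_i^2a_ia_i^\top\preceq\theta\Sigma$ for all $i$, where
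$\Sigma=\sum_lw_l^2a_la_l^\top$.
\item \emph{Matrix Chernoff bound} \cite{Tropp}. Let $\X_i$ be
independent random symmetric matrices of order at most $s$, with
$\O\preceq\X_i\preceq\theta\I$ and $\sum_i\E\X_i=b\I$. Then
$\sum_i\X_i\succeq(b/2)\I$ except with probability at most
$se^{-b/(8\theta)}$.
\end{itemize}

In the next statement, $\Lambda$ may also depend polynomially on
$1/\rho$.

\begin{lemma}
\label{lemma:weak}
Let $0<\rho\le1/(2p\omega)$ and $0<\delta<1$. For every $s\times m$
matrix $\A$ there is a set $J$ with $|J|\le\Lambda s\log(2s/\delta)$
such that the following holds. Let $P,P'\in\cP(\alpha,\omega)$ have the
same mean and covariance, and let $\Z$ be a context from $P$.

{\rm (i)} If $\Z'$ has independent rows, with law $P$ in $J$ and law
$P'$ outside $J$, then
\begin{align}
\TV(S_\A(\Z),S_\A(\Z'))\le\delta+
\Lambda\left(\sqrt s\,\|P'-P\|_\rho+m^{-1/2}\right).
\end{align}

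{\rm (ii)} If $\Z'$ is a context from $P'$, then
\begin{align}
\TV(T(\Z),T(\Z'))\le\Lambda\left(\|P'-P\|_\rho+m^{-1/2}\right).
\end{align}
\end{lemma}
\begin{proof}
We first prove (i). We may assume that $m\ge\Lambda s$ with $\Lambda$ as
large as needed below, since otherwise we can let $J$ contain every
index.

\emph{Step 1: choice of $J$.} Put $b=\alpha/2$ and
$\theta=b\rho/(8\log(2s/\delta))$. Apply row reweighting to the columns
$a_i$ of $\A$, and let $J=\{i:w_i\ne1\}$. Give each index independently
the label $1$, $2$ or $0$, with probabilities $b$, $b$ and $1-\alpha$.
Let $I_1$ and $I_2$ be the sets with labels $1$ and $2$. We call $I_1$
good if
\begin{align}
|I_1|\ge bm/2\quad\mbox{and}\quad
\sum_{l\in I_1}w_l^2a_la_l^\top\succeq(b/2)\Sigma.
\end{align}
By Chebyshev's inequality, and by the matrix Chernoff bound on the range
of $\Sigma$, this fails with probability at most $4/(bm)+\delta$. For
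good $I_1$ and $i\notin J$,
\begin{align}
\label{eq:lev}
a_ia_i^\top\preceq\theta\Sigma\preceq\frac{\rho}{2}\sum_{l\in I_1}a_la_l^\top.
\end{align}

\emph{Step 2: interpolation.} Put $\Delta=P'-P$ and $P_t=P+t\Delta$. Let
the rows have law $P$ in $J$ and law $P_t$ outside $J$. We generate them
by drawing the rows with label $1$ or $2$ from $\gamma$, and the rows
with label $0$ from the normalized remainder of their law. Fix a good
$I_1$ and a continuous function $F$ of $S_\A$ with $|F|\le1$, and put
$\psi(t)=\E[F\mid I_1]$.

Given $I_1$, a row outside $J\cup I_1$ has law $(P_t-b\gamma)/(1-b)$,
whose derivative is $\Delta/(1-b)$. It has label $2$ with probability
$b/(1-b)$. The argument for (\ref{eq:split}) now gives
\begin{align}
\psi'(t)=b^{-1}\E[D(\Delta)\mid I_1],
\end{align}
where the Gaussian rows are those in $I=I_1\cup I_2$, the set $L$ is
$I_2\setminus J$, and $\Pi$ is defined from $I$ as before. We have
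$q\ge bm/2-s\ge bm/4$. By (\ref{eq:lev}), for $i\in L$,
\begin{align}
\label{eq:lev2}
\Pi[i,i]=a_i^\top\Big(\sum_{l\in I}a_la_l^\top\Big)^{+}a_i\le\rho/2,
\end{align}
where $+$ denotes the pseudoinverse. It remains to prove that
\begin{align}
\label{eq:goal}
|D(\Delta)|\le\Lambda\left(\sqrt s\,\|\Delta\|_\rho+m^{-1/2}\right).
\end{align}

\emph{Step 3: truncation.} Put $R^2=\rho^2q/16$, so that
$R^2\ge m/\Lambda$. Let $\Delta^{\rm in}$ and $\Delta^{\rm out}$ be the
restrictions of $\Delta$ to $|z|\le R$ and $|z|>R$. Since
$\int e^{|z|^2/\omega}d|\Delta|\le4$, the mass of $|\Delta^{\rm out}|$
is at most $4e^{-R^2/\omega}$. Also, (\ref{eq:mink}) gives
$\|\Delta^{\rm out}\|_\rho\le6e^{-R^2/(2\omega)}$. Both bounds are at
most $\Lambda m^{-2}$. Hence $|D(\Delta^{\rm out})|\le\Lambda/m$.
Because $\Delta_j=0$ for $j\le2$, we also have
\begin{align}
\eta:=\sum_{j\le2}|\Delta^{\rm in}_j|^2
=\sum_{j\le2}|\Delta^{\rm out}_j|^2\le\Lambda m^{-4}.
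\end{align}

\emph{Step 4: the main part.} Write $\Phi=\Phi_{\Delta^{\rm in}}$. For
$|x|<1$, formula (\ref{eq:mehler}) gives
\begin{align}
\label{eq:crude}
\Phi(x)=\iint M_x\,d\Delta^{\rm in}\,d\Delta^{\rm in}
\le4e^{R^2/2}(1-x^2)^{-p/2}.
\end{align}
For $0<\lambda<1$, put
$h^{(\lambda)}(z)=\int M_\lambda(z,z')\,d\Delta^{\rm in}(z')$. Its
Hermite coefficients of degree $j$ are $\lambda^j\Delta_j^{\rm in}$, so
it lies in $L^2(\gamma)$. Property \ref{lemma:gauss} gives
\begin{align}
\label{eq:smooth}
D(h^{(\lambda)}\gamma)^2\le\sum_{i,l\in L}\E\,\Phi(\lambda^2\U[i,l]).
\end{align}
As $\lambda\to1$, the measure $h^{(\lambda)}\gamma$ converges weakly to
$\Delta^{\rm in}$. Since $F$ is bounded and continuous, the left side
converges to $D(\Delta^{\rm in})^2$.

For all $|x|<1$ we have
\begin{align}
\label{eq:point}
\Phi(\lambda^2x)\le\eta+\lambda^6x^3|\Delta^{\rm in}_3|^2
+\frac{x^4}{\rho^4}\|\Delta^{\rm in}\|_\rho^2
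+\frac{4e^{R^2/2}}{(1-x^2)^{p/2}}\,1_{\{|x|>\rho\}}.
\end{align}
For $|x|\le\rho$, this follows term by term from the series. For
$|x|>\rho$, it follows from (\ref{eq:crude}). Indeed,
$|\Delta_3^{\rm in}|^2\le\rho^{-3}\|\Delta^{\rm in}\|_\rho^2$, so the
second and third terms then have a nonnegative sum.

We substitute $x=\U[i,l]$, take expectations, and sum over $i,l\in L$.
By the moment bounds in Property \ref{lemma:gauss}, the first three
terms of (\ref{eq:point}) contribute at most
\begin{align}
m^2\eta+208s\rho^{-4}\|\Delta^{\rm in}\|_\rho^2.
\end{align}

For the last term we use (\ref{eq:entry}). By (\ref{eq:lev2}),
$|\Pi[i,l]|\le\rho/2$ and $c_ic_l\ge1/2$. Thus $|x|>\rho$ implies
$|\xi|>\rho/2$. By the Cauchy--Schwarz inequality,
$|\Pi[i,l]|\le(\Pi[i,i]\Pi[l,l])^{1/2}\le1-c_ic_l$. Hence
\begin{align}
1-x^2\ge1-|x|\ge c_ic_l(1-|\xi|)\ge(1-\xi^2)/4.
\end{align}
The density of $\xi$ is at most $\sqrt q\,(1-\xi^2)^{(q-3)/2}$, and we
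may assume that $q\ge2(p+3)$. Therefore
\begin{align}
\E\left[(1-x^2)^{-p/2}1_{\{|x|>\rho\}}\right]
\le2^{p+1}\sqrt q\,e^{-\rho^2q/16}.
\end{align}
The last term thus contributes at most
$2^{p+3}m^{5/2}e^{-\rho^2q/32}$. This is at most $1/m$, because
$q\ge bm/4$ and $m\ge\Lambda$. Combining these bounds with
(\ref{eq:smooth}) and Step 3 proves (\ref{eq:goal}), and hence (i).

For (ii), take $\A={\bf 1}^\top$ and $J=\emptyset$, and call $I_1$ good
if $|I_1|\ge bm/2$. The claim is trivial for $m\le\Lambda$. For larger
$m$ we have $\Pi[i,i]=1/|I|\le\rho/2$, so Steps 2--4 apply unchanged.
\end{proof}

\subsection{Matching of mean and covariance}

Property \ref{lemma:weak} requires the first two moments to agree
exactly, which an estimate cannot achieve. We correct the estimate by an
exponential tilt. The tilt appears only in the analysis, and the
simulator does not need to know it.

Let $\cP^+$ be the class of $P\in\cP(\alpha,\omega)$ with
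$P\ge\alpha e^{|z|^2/(4p)}\gamma$. From now on, $\rho=1/(12p\omega)$.
Let $\phi(z)$ be the vector of the Hermite polynomials of degrees $1$
and $2$. It satisfies $|\phi(z)|\le2(p+|z|^2)$. For a task $Q$, we
define
\begin{align}
Q_v:=e^{v^\top\phi-\Psi(v)}Q,\qquad
\Psi(v):=\log\int e^{v^\top\phi}\,dQ.
\end{align}

\begin{lemma}
\label{lemma:tilt}
If $P,Q\in\cP^+$ and $\|Q-P\|_\rho\le1/\Lambda$, then there is a $v$
such that $Q_v$ has the mean and covariance of $P$, belongs to
$\cP(\alpha/4,6\omega)$, and satisfies
$\|Q_v-P\|_\rho\le\Lambda\|Q-P\|_\rho$.
\end{lemma}
\begin{proof}
Let $|v|\le r:=1/(8p\omega)$. Then
$|v^\top\phi(z)|\le1/4+|z|^2/(4p\omega)$, and Jensen's inequality gives
$1/2\le e^{\Psi(v)}\le2$. It follows that $Q_v\ge(\alpha/4)\gamma$ and
$\int e^{|z|^2/(2\omega)}dQ_v\le8$. By Jensen's inequality again,
$Q_v\in\cP(\alpha/4,6\omega)$.

The variance of any function under $Q_v$ is at least $\alpha/4$ times
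its variance under $\gamma$. Hence
$\nabla^2\Psi(v)\succeq(\alpha/4)\I$ on the ball $|v|\le r$. Put
$e=\int\phi\,d(Q-P)$, so that $|e|\le\rho^{-1}\|Q-P\|_\rho$. On this
ball,
\begin{align}
\Psi(v)-v^\top\int\phi\,dP\ge-|e||v|+\frac{\alpha}{8}|v|^2,
\end{align}
and the left side vanishes at $v=0$. If $|e|<\alpha r/8$, the left side
has an interior minimizer $v$, with $|v|\le8|e|/\alpha$. Its gradient
vanishes there, which means that $\int\phi\,dQ_v=\int\phi\,dP$.

The derivative of $Q_{tv}$ in $t\in[0,1]$ is
$v^\top(\phi-\int\phi\,dQ_{tv})\,Q_{tv}$. By (\ref{eq:mink}) and the
Cauchy--Schwarz inequality, its norm is at most $\Lambda|v|$. Thus
$\|Q_v-Q\|_\rho\le\Lambda|v|$, which gives the last claim.
\end{proof}

\subsection{Construction of the simulator}

\begin{proof}[Proof of Theorem \ref{thm:sketch}(a)]
Multiply all examples by $(1+1/p)^{1/2}$. The density of
$N(0,(1+1/p)\I)$ with respect to $\gamma$ is at least
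$e^{-1/2}e^{|z|^2/(4p)}$. After halving $\alpha$ and doubling $\omega$,
we may therefore assume that $P\in\cP^+$.

Let $J_0$ consist of the first
$N_0=\lceil\Lambda s/\varepsilon^2\rceil$ indices. Apply Property
\ref{lemma:weak} to the columns of $\A$ outside $J_0$, with the class
$\cP(\alpha/4,6\omega)$ and $\delta=\varepsilon/2$. Call the resulting
set $J_1$. Put $J=J_0\cup J_1$, and let $L$ be its complement. The size
of $J$ is as claimed. If $m\le N_0$ or $|L|\le N_0$, we instead keep all
rows and set $\Z'=\Z$.

The norm $\|\cdot\|_\rho$ comes from a map into $\ell^2$, so we can fix
a countable dense subset of $\cP^+$. For each of its members $Q$, fix a
version of the conditional law of $Q^{\otimes L}$ given $T$. The
simulator works as follows.
\begin{itemize}
\item It forms the empirical measure $\widehat P$ of the rows in $J_0$.
It takes the first $Q$ in the dense subset whose distance from
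$\widehat P$ is within $N_0^{-1/2}$ of the infimum over $\cP^+$.
\item It sets $\Z'_J=\Z_J$ and computes $T(\Z_L)=T(\Z)-T(\Z_J)$.
\item It draws $\Z'_L$ from the conditional law of $Q^{\otimes L}$ given
that $T$ takes the value $T(\Z_L)$.
\end{itemize}

By independence,
$\E\|\widehat P-P\|_\rho^2\le N_0^{-1}\int\|\delta_z\|_\rho^2\,dP\le4/N_0$.
Since $\|Q-P\|_\rho\le2\|\widehat P-P\|_\rho+N_0^{-1/2}$, we obtain
\begin{align}
\label{eq:est}
\E\|Q-P\|_\rho\le5N_0^{-1/2}.
\end{align}
In particular, the hypothesis of Property \ref{lemma:tilt} fails with
probability at most $\Lambda N_0^{-1/2}$.

We condition on a value of $\Z_{J_0}$ for which it holds, and let
$P'=Q_v$ be the resulting task. Let $\Z''$ agree with $\Z$ on $J$ and
have new independent rows of law $P'$ on $L$. The density of
$P'^{\otimes L}$ with respect to $Q^{\otimes L}$ is a positive function
of $T$. Hence the two measures have the same conditional law given $T$.
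It follows that the laws of $\Z'$ and $\Z''$ arise by applying the same
randomized map to $(\Z_J,T(\Z_L))$ and to $(\Z_J,T(\Z''_L))$. In each
pair the two components are independent. Property \ref{lemma:weak}(ii)
gives
\begin{align}
\TV(\Z',\Z'')\le\Lambda\left(\|Q-P\|_\rho+N_0^{-1/2}\right).
\end{align}
The rows in $J_0$ add a fixed term to $S_\A$, so Property
\ref{lemma:weak}(i) gives
\begin{align}
\TV(S_\A(\Z''),S_\A(\Z))\le\frac{\varepsilon}{2}+
\Lambda\left(\sqrt s\,\|Q-P\|_\rho+N_0^{-1/2}\right).
\end{align}
We add the two bounds and average over $\Z_{J_0}$. By (\ref{eq:est}),
the total error is at most $\varepsilon/2+\Lambda\sqrt{s/N_0}$. This is
at most $\varepsilon$ if the factor in the definition of $N_0$ is large
enough.
\end{proof}

\section{Implementation of nonparametric regression}

We now show that a network can make use of nearly $Kn$ examples. In this
section, $p=d+1$ and $z_i=(x_i,y_i)$. The query is $u\in\R^d$, and its
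label is set to zero. The construction uses the plain input form, with
$\W_0=[\I~\O]$, $\C=\O$ and no extra tokens.

\subsection{Averages of nonlinear statistics}

Consider a program with $w$ variables and $g$ operations. It starts with
the coordinates of $z$ and $u$ in $2d+1$ of the variables, and zeros in
the others. Each operation assigns to a variable a constant, or the sum
or product of two variables. The last value assigned is a polynomial
$\pi(z,u)$.

\begin{lemma}
\label{lemma:avg}
Let $N\le m$ and
$\nu:=\min\{N,\lfloor(n-p)/(w+1)\rfloor\}\ge1$. There is a network with
one head per layer and $O(\lceil N/\nu\rceil(g+w+d\log(2\nu)))$ layers
that writes $N^{-1}\sum_{i\le N}\pi(z_i,u)$ in the label position of the
query.
\end{lemma}
\begin{proof}
Every layer has a skip connection. Take $w+1$ disjoint blocks of $\nu$
blank columns. We call the top $\nu\times\nu$ part of a block a
register. The rest of the block stays zero.

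With $\W_1=\W_3=\O$, a head adds
${\bf L}(\H\W_2+\B_2)$ to $\H$, where ${\bf L}=\B_3\B_1^\top$ is any
matrix of rank at most $n$. One head can therefore clear a register, or
add to a register a constant matrix or ${\bf L}'\X\W'$, where $\X$ is a
register and ${\bf L}',\W'$ are constant. One head can also add the
product $\X\X'$ of two registers, as in \cite{Hagiwara}. For this, let
$\W_3$ move $\X$ to the first $\nu$ columns and let $\W_2$ move $\X'$ to
the target block. Let $\B_1$ have $\I_\nu$ in its top left corner and
zeros elsewhere, and set the other parameters to zero.

We process the examples in batches of $\nu$. Let $a\in\R^\nu$ hold one
coordinate of the examples of a batch, or $\nu$ copies of one coordinate
of $u$. Put $t=\lceil\log_2\nu\rceil$. One head writes
$2^{-t}a{\bf 1}^\top$ in a register $\X$. For $j=1,\ldots,t$, let
${\bf D}_j$ be diagonal, with $i$-th entry $1$ or $-1$ according to the
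$j$-th binary digit of $i-1$. The update
\begin{align}
\X\leftarrow\X+{\bf D}_j\X{\bf D}_j
\end{align}
doubles the entries whose indices agree in that digit and clears the
others. After $t$ updates, $\X={\rm diag}(a)$.

Sums and products of diagonal matrices act entry by entry. With the
spare register as working space, each operation of the program is
therefore executed on the whole batch by $O(1)$ heads. One more head
adds $N^{-1}{\bf 1}^\top\X{\bf 1}$ to the label position, where $\X$
holds the results. For an incomplete batch, we replace ${\bf 1}$ by the
indicator of the rows in use. We then clear the registers and go to the
next batch.
\end{proof}

\subsection{Optimal risk}
\label{sec:rate}

Let $x_i\sim N(0,\I_d)$ and $y_i=f(x_i)+e_i$, with independent
$e_i\sim N(0,1)$. Fix $\beta>0$ and put $r=\lceil\beta\rceil$. Let
$\mathcal{F}$ be the class of $f$ on $\R^d$ whose derivatives of orders
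$0,\ldots,r-1$ are bounded by $1$, and whose derivatives of order $r-1$
are H\"older with exponent $\beta-r+1$ and constant $1$. For a network
with prediction $\widehat y$, we define the risk by
\begin{align}
\mathcal{R}:=\sup_{f\in\mathcal{F}}\ \sup_{u\in[-1,1]^d}
\E\min\{1,(\widehat y-f(u))^2\}.
\end{align}
Below, $c$ and $C$ are positive constants that depend only on $d$ and
$\beta$.

\begin{theorem}
\label{thm:rate}
{\rm (a)} Every network of dimension $n$ in which $K\ge0$ heads have
biases satisfies
\begin{align}
\mathcal{R}\ge c\,\min\{m,\ (K+1)n\}^{-2\beta/(2\beta+d)}.
\end{align}
{\rm (b)} If $n\ge C$ and $K\ge C\log n$, then some network of dimension
$n$ with at most $K$ heads in total satisfies
\begin{align}
\mathcal{R}\le C\,\min\left\{m,\ \frac{Kn}{\log(Kn)}\right\}^{-2\beta/(2\beta+d)}.
\end{align}
\end{theorem}
\begin{proof}
(a) We combine Property \ref{lemma:two} with the two-point method
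\cite{Tsybakov}. After rescaling $y$, we may use
$N(0,\I_d)\otimes N(0,3/4)$ as the reference Gaussian $\gamma$. With
respect to it, the task $P_f$ has density
\begin{align}
\label{eq:density}
\sqrt{3/4}\,\exp\left(y^2/6+yf(x)-f(x)^2/2\right).
\end{align}
If $|f|\le1$, this is at least $\sqrt{3/4}\,e^{-2}>1/10$. The density
$h$ of $P_f-P_{-f}$ satisfies $|h|\le2|f(x)||y|e^{y^2/6+|y|}$. Hence
$\|h\|_{L^2(\gamma)}^2\le C\,\E f(x)^2$.

Fix a smooth even function $\chi$, supported in the unit ball, with
$\chi(0)=1$ and $\int\chi=0$. For $0<\tau\le1$, put
\begin{align}
f(x)=c\,\tau^\beta\chi(x/\tau)\,e^{|x|^2/2}.
\end{align}
For small $c$, both $f$ and $-f$ belong to $\mathcal{F}$. We have
$\E f(x)=0$ and $\E xf(x)=0$, so $P_f$ and $P_{-f}$ have the same mean
and covariance. Also, $\E f(x)^2\le C\tau^{2\beta+d}$.

Let $s$ be as in (\ref{eq:rank}), and let $\tau$ be a small constant
times $s^{-1/(2\beta+d)}$. By Properties \ref{lemma:inv} and
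\ref{lemma:two}, the predictions at $u=0$ under the two tasks are within
$1/2$ in total variation. Under one of them, the error is therefore at
least $f(0)=c\tau^\beta$ with probability at least $1/4$. This proves
(a).

(b) Choose $b_1,\ldots,b_{r+1}$ with $\sum_jb_j=1$ and
$\sum_jb_jj^l=0$ for $l=1,\ldots,r$. This is a Vandermonde system. Let
$\varphi_j$ be the density of $N(0,j\I_d)$, and put
$\kappa=\sum_jb_j\varphi_j$. Then $\int\kappa=1$, and the moments of
$\kappa$ of orders $1,\ldots,r$ vanish. For $N\le m$ and
$\tau=N^{-1/(2\beta+d)}$, consider the kernel estimator
\begin{align}
\widehat f(u)=\frac{1}{N\tau^d\varphi_1(u)}
\sum_{i\le N}y_i\,\kappa\left(\frac{x_i-u}{\tau}\right).
\end{align}
The function $f\varphi_1$ has bounded H\"older norm, so Taylor's formula
bounds the bias by $C\tau^\beta$. The variance is at most
$C/(N\tau^d)$. The mean squared error is thus at most
$CN^{-2\beta/(2\beta+d)}$.

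Each summand is a linear combination of terms $y_ie^v$, where
\begin{align}
v=\frac{|u|^2}{2}-\frac{|x_i-u|^2}{2j\tau^2}\le\frac d2.
\end{align}
Except with probability $C/N$, we have $|z_i|\le N$ for all $i\le N$,
and then $|v|\le CN^4$. For $|v|\le2^{t-1}$,
\begin{align}
\left|(1+2^{-t}v)^{2^t}-e^v\right|\le2^{-t}v^2e^v.
\end{align}
On this event, replacing each exponential by $t=O(\log(2N))$ squarings
changes $\widehat f(u)$ by at most $1/N$. The resulting program has
$O(1)$ variables and $O(\log(2N))$ operations. By Property
\ref{lemma:avg}, it needs at most $C(1+N/n)\log(2N)$ heads. Under the
assumptions on $n$ and $K$, this is at most $K$ for
$N=\min\{m,\lfloor cKn/\log(Kn)\rfloor\}$.
\end{proof}

\subsection{Remarks}

\begin{itemize}
\item An unrestricted learner has risk of order
$m^{-2\beta/(2\beta+d)}$. By Theorem \ref{thm:rate}, ELSA needs
$K+1=\Omega(m/n)$ to match this, and $O((1+m/n)\log(mn))$ heads suffice.
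LSA of any depth, with any prompt of the form (\ref{eq:prompt}), needs
dimension $n=\Omega(m)$. In this sense, designing the prompt cannot
replace the biases.

\item The lower bounds hold for all parameter values, so they apply to
every training method. Property \ref{lemma:inv} also survives if a head
applies an arbitrary measurable map, such as matrix inversion, to
$(\H\W_1+\B_1)^\top(\H\W_2+\B_2)$. Placing inputs and labels in separate
tokens at most doubles $s$. The bounds do not cover a softmax over
tokens, a causal mask, or a nonlinearity applied to each token.

\item Theorem \ref{thm:sketch}(a) extends to sub-Gaussian tasks whose
density is bounded below on one fixed ball, including compactly
supported tasks. Take a Gaussian at the center of the ball, with
variance of order $1/\log(m/\varepsilon)$, so that its mass outside the
ball is at most $\varepsilon/m$. For fixed $p$, each task is then within
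$\varepsilon/m$ in total variation of one with $1/\alpha$ and $\omega$
polynomial in $\log(m/\varepsilon)$. Hence
$s\varepsilon^{-2}(\log(m/\varepsilon))^{O(1)}$ examples give error at
most $3\varepsilon$.

\item Discrete tasks behave differently. If the examples lie in
$\{0,1,2,3\}$, the sketch with the single row $(4^{-i})_{i\le m}$
determines the entire context.
\end{itemize}

\section{Conclusions and future works}

We have measured the statistical value of the bias matrices in ELSA.
Beyond the mean and covariance of the context, each head with biases
gives access to about $n$ examples. Mixing more examples into a head
gives no further gain, up to a logarithmic factor. This yields the
optimal risk of ELSA in nonparametric regression up to a logarithm, and
separates ELSA from LSA with positional encodings. The underlying fact
does not involve attention: given two sample moments, a linear sketch
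with $s$ rows is worth $\Theta(s\log s)$ examples in the worst case.

Several points remain open. Theorem \ref{thm:sketch}(b) shows that the
logarithm is needed for sketches, but we have not shown that it is
needed for networks with $K$ heads. The two bounds in Theorem
\ref{thm:rate} differ by a logarithm. We have not optimized the
polynomial dependence on $p$, and we do not claim that the simulator is
computationally efficient. It is also open whether training finds biases
that use nearly $Kn$ examples.

\appendix

\section{Necessity of the logarithmic factor}

We prove Theorem \ref{thm:sketch}(b).

\subsection{A random task}

Put $k=\lfloor(\log_2s)/4\rfloor$ and $m=sk$. Let $\A$ compute the sums
of $s$ disjoint blocks of $k$ examples. For large $s$, the assumption on
$J$ gives $|J|\le sk/4$. Note that $4^{-k}\ge s^{-1/2}$ and
$s2^{-k}\ge s^{3/4}$.

Let $\Omega$ be a list of $M$ independent standard Gaussian points,
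where $M$ is sufficiently large in terms of $s$. Let $P_\Omega$ be the
equal mixture of $\gamma$ and the uniform distribution on $\Omega$.
Since $\int e^{z^2/4}d\gamma=\sqrt2$, the law of large numbers gives
$P_\Omega\in\cP(1/2,4)$ with probability $1-o(1)$.

To generate a context, draw a uniformly random subset $I$ of
$\{1,\ldots,m\}$ and independent uniform indices
$\iota_1,\ldots,\iota_m\in\{1,\ldots,M\}$. For $i\in I$, let $z_i$ be
the $\iota_i$-th point of $\Omega$. For $i\notin I$, let $z_i$ be a new
Gaussian variable. With probability $1-o(1)$ the indices are distinct,
and we condition on such values of them. Then $z_1,\ldots,z_m$ are
independent standard Gaussians, independent of $I$. The list $\Omega$
consists of the $z_i$ with $i\in I$ and of further independent Gaussian
points.

\subsection{A test that detects the simulator}

We call a real number \emph{pure} if it is the sum of a $k$-element
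subset of $\Omega$. Almost surely, distinct subsets have distinct sums.
A vector in $\R^s$ \emph{passes} if at least $s2^{-k}/2$ of its
coordinates are pure, and the subsets belonging to its pure coordinates
are pairwise disjoint.

Almost surely, the pure coordinates of $\A\Z$ are exactly those whose
blocks lie in $I$. Their number is binomial with mean $s2^{-k}$. Hence
$\A\Z$ passes with probability $1-o(1)$.

Now let $v$ be produced from $(\Z_J,T(\Z))$. Given these data, the
vector $(z_i)_{i\notin J}$ is uniform on a sphere inside a hyperplane
with normal ${\bf 1}$. Since $k<m-|J|$, a sum of between $1$ and $k$ of
its coordinates has no atoms. The further points of $\Omega$ are
independent of $(\Z,v)$. Therefore, almost surely, $v_j$ can be pure
only if $v_j=\sum_{i\in E_j}z_i$ for a $k$-element set $E_j\subset J$.
In that case, it is pure exactly when $E_j\subset I$. The family of the
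sets $E_j$ that exist is determined by $(\Z_J,v)$, so it is independent
of $I$. We condition on this family.

Consider the pairs $j\ne j'$ with $E_j\cap E_{j'}\ne\emptyset$. Choose a
maximal collection of such pairs whose unions $E_j\cup E_{j'}$ are
pairwise disjoint. There are two cases.
\begin{itemize}
\item The collection has at least $s^{3/5}$ pairs. Their unions lie in
$I$ independently, each with probability at least
$4^{-k}\ge s^{-1/2}$. With probability $1-o(1)$, one of them does. Then
two pure coordinates have intersecting subsets, and $v$ fails.

\item The collection has fewer than $s^{3/5}$ pairs. Let $V$ be the
union of all their sets, so that $|V|\le2ks^{3/5}=o(s2^{-k})$. By
maximality, the sets $E_j$ that avoid $V$ are pairwise disjoint. There
are at most $|J|/k\le s/4$ of them. By Chebyshev's inequality, with
probability $1-o(1)$ at most $s2^{-k}/3$ of them lie in $I$. If $v$
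passes, at most $|V|$ of the sets of its pure coordinates meet $V$. The
number of pure coordinates is then less than $s2^{-k}/2$, which is a
contradiction.
\end{itemize}

Thus $v$ passes with probability $o(1)$. On average over $\Omega$, the
probabilities that $\A\Z$ and $v$ pass differ by $1-o(1)$. The same
therefore holds for some fixed $\Omega$ with $P_\Omega\in\cP(1/2,4)$.
This proves Theorem \ref{thm:sketch}(b). \qed

\end{document}
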